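\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Sliding Mode Tracking for Mechanical Systems with Symmetries, with a Corrected Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

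\begin{abstract}
We give a short convergence proof for the sliding mode tracking controllers of Espindola and Tang on trivial principal fiber bundles. We assume a smooth kinematic controller, a fully actuated shape, a surjective and bounded local connection, a bounded reference velocity, and solutions defined for all positive times. One energy balance and one comparison on compact sets replace the separate asymptotic and exponential arguments. Without constraints, a solution tracks exponentially unless its pose error accumulates at an undesired equilibrium of the kinematic controller. If there is no such equilibrium, tracking is global. With constraints and a large enough kinematic gain, the same balance gives exponential tracking from an energy sublevel set, with no additional hypothesis on the Morse function. The original statements allow every initial velocity at fixed gains. We show that this is false in general, and that any given velocity is handled by raising the reaching gain, provided the sliding motion attracts the initial pose error. The results are applied to a spacecraft with reaction wheels. The hypotheses of the constrained theorem, in both versions, exclude the unicycle.
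\end{abstract}

\section{Introduction}

The configuration of many robots consists of a pose, which lies in a Lie group, and a shape, on which the motors act. When the dynamics is invariant under the group, reduction gives a second-order equation for the shape and a connection that converts shape velocity into pose velocity \citep{BKMM,CMOZ}. A feedback law for these equations can be written without choosing coordinates on the group.

Coordinate-free stability proofs usually start from the total energy, following \citet{Kod}. Its derivative is only negative semidefinite, so a second step is needed. \citet{BM} and \citet{Lee} add a cross term and obtain exponential decay on a sublevel set, while \citet{HGBM} use the LaSalle--Yoshizawa theorem and Barbalat's lemma. Sliding variables \citep{Utk,SL} offer another route. They were adapted to attitude control by \citet{GCD} and \citet{LS}, and to general Lie groups by \citet{ET23}.

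\citet{ET25}, referred to below as ET, carried this design over to principal bundles. Their kinematic controller has a set $\cO$ of undesired equilibria and converges exponentially on a neighborhood $\cU$ of the identity. Their Theorem~3 asserts asymptotic tracking from every pose outside $\cO$ and exponential tracking from every pose in $\cU$, whatever the initial velocity. Their Theorem~5 makes the exponential assertion for constrained systems, under an additional inequality for the Morse function. Their development passes through a group structure on the state space and a regulation lemma for each of the two cases.

However, these assertions cannot be proved exactly as printed. A suitable initial velocity carries the error out of $\cU$ and toward an undesired equilibrium (Proposition~\ref{prop:sharp} and Section~\ref{sec:circle}). Existence of solutions and two bounds must also be assumed (Appendix~\ref{app}). We keep the controllers unchanged and, under these assumptions, prove exponential tracking for every solution whose pose error converges to the identity at all, with explicit conditions that guarantee it.

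The contributions are as follows. They concern solutions on $[0,\infty)$ under Assumptions~\ref{as:act}--\ref{as:bd} and Definition~\ref{def:kin}.
\begin{enumerate}
\item A single argument gives both conclusions of the unconstrained theorem (Theorem~\ref{thm:free}). The decay inequality assumed on $\cU$ holds on every compact set that misses $\cO$, so no separate asymptotic argument is needed. When $\cO$ is empty, the printed conclusion holds, with exponential convergence from every initial state.
\item The constrained theorem follows from the same lemma, for solutions whose pose error eventually stays in $\cU$ and in particular on energy sublevel sets (Theorem~\ref{thm:nh}). Our gain condition is implied by that of ET, and their additional inequality is unnecessary when $\cU$ is relatively compact.
\item The restriction on initial velocities cannot be removed at fixed gains. It can be removed by increasing the reaching gain, for initial pose errors attracted by the sliding motion (Section~\ref{sec:roa}).
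\end{enumerate}

The Lyapunov function and the cancellation in its derivative are those of ET, and are an instance of integrator backstepping \citep{KKK}. Estimates on sublevel sets appear in \citet{BM} and \citet{Lee}. The simplification lies in how little else is required. The two theorems use no invariance principle, Barbalat lemma, cross term, sliding subgroup or preliminary regulation result.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:free} and~\ref{sec:nh} contain the complete proofs of the two theorems, and do not depend on anything after them. Section~\ref{sec:roa} examines the region of attraction, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The Appendix discusses the standing assumptions.

\subsection{Notation}

Let $G$ be a connected Lie group of dimension $n\ge1$, with identity $e$ and Lie algebra $\fg$. We write $g\xi$ for the left translate of $\xi\in\fg$ and $\langle\cdot\,;\cdot\rangle$ for the pairing of covectors with vectors. A fixed inner product on $\fg$ defines norms on $\fg$ and $\fg^*$ and a left-invariant distance $\dist$ on $G$. Tangent vectors to the shape space are measured in its Riemannian metric, and $\|\cdot\|$ denotes an operator norm.

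\section{Mechanical systems on principal fiber bundles}\label{sec:model}

Let $Q=G\times M$, with pose $g\in G$ and shape $r\in M$. The reduced models with and without constraints (equations (10)--(15) of ET) both have the form
\begin{equation}\label{eq:model}
\nabla_{\dot r}\dot r=b+f_u,\qquad \xi\triangleq g^{-1}\dot g=-A(r)\dot r+\eta .
\end{equation}
Here $\nabla$ is the Levi-Civita connection of the reduced mass metric $\mathbb M$ on $M$, the vector $b$ collects the gyroscopic and potential forces, and $f_u$ is the control. The local connection $A(r)$ and the drift $\eta$ take values in a subspace $\fh\subseteq\fg$.

Without constraints, $\fh=\fg$ and $\eta=I(r)^{-1}p$. In this expression $I$ is the locked inertia, and the momentum obeys $\dot p=\mathrm{ad}^*_\xi p+\tau_G$ for a fiber force $\tau_G$. With constraints, $\fh$ is the space $\bar\fg$ of admissible body velocities, and $\mathbb M,A,I,p$ are replaced by their nonholonomic counterparts. The proofs of the two theorems use neither the expression for $b$ nor the momentum equation.

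We define $A^*:\fg^*\to T_rM$ by $\mathbb M(A^*\alpha,v)=\langle\alpha;A(r)v\rangle$.

\section{Controller Analysis}\label{sec:free}

\subsection{Problem formulation}

Let $g_d:[0,\infty)\to G$ be a twice differentiable reference with $\xi_d=g_d^{-1}\dot g_d\in\fh$. The pose error $g_e=g_d^{-1}g$ satisfies
\begin{equation}\label{eq:ge}
g_e^{-1}\dot g_e=\xi-\Ad_{g_e^{-1}}\xi_d .
\end{equation}
By a \emph{solution} we mean a closed-loop motion defined on $[0,\infty)$. It \emph{tracks exponentially} if
\[
\dist(g(t),g_d(t))+|\xi(t)-\xi_d(t)|\le C\exp(-\rho t)
\]
for some $C,\rho>0$, which may depend on the solution.

\begin{assumption}[Actuation]\label{as:act}
The control $f_u$ may take any value in $T_rM$. The map $A(r):T_rM\to\fh$ is onto, with a smooth right inverse $A^\dagger(r)$.
\end{assumption}

\begin{assumption}[Bounds]\label{as:bd}
The quantities $\sup_r\|A(r)\|$ and $\bar\xi_d\triangleq\sup_t|\xi_d(t)|$ are finite.
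\end{assumption}

The first assumption restates those of ET, whose proof uses full rank in the form $AA^\dagger=\id$. In the unconstrained theorem, the second is needed only for the convergence of the velocity.

\subsection{Kinematic control on a Lie group}

For smooth maps $V:G\to\R$ and $\xi_u:G\to\fh$, define $\mu:G\to\fg^*$ and $\phi:G\to\R$ by
\[
\langle\mu(g);\zeta\rangle=\langle \mathrm dV(g);g\zeta\rangle,\qquad \phi(g)=\langle\mu(g);\xi_u(g)\rangle .
\]

\begin{definition}[Kinematic controller]\label{def:kin}
Let $V\ge0$ be a proper Morse function that vanishes only at $e$. Let $\xi_u$ be smooth with $\xi_u(e)=0$, and put $\cO=\{g\ne e:\xi_u(g)=0\}$. The pair $(\xi_u,V)$ is a kinematic controller if
\begin{enumerate}
\item[(i)] $\phi>0$ outside $\cO\cup\{e\}$;
\item[(ii)] $\phi\ge y_0V$ on a neighborhood $\cU\subseteq G\setminus\cO$ of $e$, for a constant $y_0>0$.
\end{enumerate}
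\end{definition}

This is Definition~3.1 of ET without the condition $\xi_u(g^{-1})=-\xi_u(g)$. The constant $y_0$ is the infimum of their rate function, which their proofs take to be positive. Observe that $\phi\ge0$ on $G$, that $\cO$ is closed, and that the sets
\[
K_c\triangleq\{g\in G:V(g)\le c\}
\]
are compact and shrink to $\{e\}$ as $c\to0$.

\subsection{Sliding mode control}

The two controllers of ET differ only in a feedforward velocity $\nu$. We record it together with its mismatch $\delta=\nu-\Ad_{g_e^{-1}}\xi_d$:
\begin{align}
\nu&=\Ad_{g_e^{-1}}\xi_d, & \delta&=0 && \text{(unconstrained)},\label{eq:nu1}\\
\nu&=\xi_d, & \delta&=(\id-\Ad_{g_e^{-1}})\xi_d && \text{(constrained)}.\label{eq:nu2}
\end{align}
For gains $\lambda,k_s>0$, the sliding vector field $\varsigma$ and the control are
\begin{equation}\label{eq:law}
\begin{gathered}
w=-A^\dagger\big(\lambda\xi_u(g_e)-\nu+\eta\big),\qquad \varsigma=\dot r+w,\\
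f_u=-\nabla_{\dot r}w-b-k_s\varsigma+A^*\mu(g_e).
\end{gathered}
\end{equation}
The covector $\mu(g_e)$ is written $g_e^{-1}\mathrm{grad}V_G(g_e)$ in ET. Set
\[
W=V(g_e)+\tfrac12|\varsigma|^2,\qquad D=\lambda\phi(g_e)-\langle\mu(g_e);\delta\rangle .
\]

\begin{lem}[Energy balance]\label{lem}
Under Assumptions~\ref{as:act}--\ref{as:bd}, let $(\xi_u,V)$ be a kinematic controller. Every solution of \eqref{eq:model}, \eqref{eq:law} satisfies
\begin{equation}\label{eq:W}
\dot W=-D-k_s|\varsigma|^2 .
\end{equation}
If $D\ge\alpha V(g_e)$ for some $\alpha>0$ and all $t\ge T$, then the solution tracks exponentially, and
\begin{equation}\label{eq:decay}
W(t)\le W(T)\exp\big(-\min\{\alpha,2k_s\}(t-T)\big),\qquad t\ge T.
\end{equation}
\end{lem}

\begin{proof}
Applying $A$ to $\varsigma=\dot r+w$ and using \eqref{eq:model} gives
\begin{equation}\label{eq:xi}
\xi=\nu-\lambda\xi_u(g_e)-A\varsigma .
\end{equation}
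By \eqref{eq:ge} and \eqref{eq:law}, the closed loop therefore obeys
\begin{equation}\label{eq:loop}
g_e^{-1}\dot g_e=\delta-\lambda\xi_u(g_e)-A\varsigma,\qquad
\nabla_{\dot r}\varsigma=-k_s\varsigma+A^*\mu(g_e).
\end{equation}
Pair the first equation with $\mu(g_e)$, take the inner product of the second with $\varsigma$, and add. The left sides sum to $\dot W$ because $\nabla$ is metric, and the terms containing $A$ cancel. This proves \eqref{eq:W}.

If $D\ge\alpha V(g_e)$, then $\dot W\le-\min\{\alpha,2k_s\}W$, which gives \eqref{eq:decay}. Hence $g_e\to e$. The Hessian of $V$ at $e$ is positive definite, so $\dist(g,g_d)=\dist(g_e,e)=O(\sqrt W)$. The smooth maps $\xi_u(g)$ and $\Ad_{g^{-1}}-\id$ vanish at $e$, so \eqref{eq:xi} and Assumption~\ref{as:bd} give $|\xi-\xi_d|=O(\sqrt W)$.
\end{proof}

\subsection{Tracking control}

\begin{thm}[Unconstrained tracking]\label{thm:free}
Under Assumptions~\ref{as:act}--\ref{as:bd} with $\fh=\fg$, let $(\xi_u,V)$ be a kinematic controller, and apply \eqref{eq:nu1}, \eqref{eq:law} with any $\lambda,k_s>0$.
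\begin{enumerate}
\item[(a)] A solution tracks exponentially if $g_e(t)$ has no limit point in $\cO$ as $t\to\infty$. Otherwise $g_e(t)\not\to e$. In particular, every solution whose pose error eventually stays in $\cU$ tracks exponentially, and every solution does if $\cO=\emptyset$.
\item[(b)] If $K_c\cap\cO=\emptyset$, then every solution with $W(0)\le c$ tracks exponentially and satisfies $W(t)\le W(0)\exp(-\kappa t)$. The rate $\kappa>0$ depends only on $c$, the gains and $(\xi_u,V)$.
\end{enumerate}
\end{thm}

\begin{proof}
For every compact $K\subseteq G\setminus\cO$ there is $a>0$ such that
\begin{equation}\label{eq:cmp}
\phi\ge aV\quad\text{on }K .
\end{equation}
Indeed, $\phi\ge y_0V$ on $\cU$, while $\phi/V$ is continuous and positive on the compact set $K\setminus\operatorname{int}\cU$. Since $D=\lambda\phi(g_e)$, Lemma~\ref{lem} applies with $\alpha=\lambda a$ as soon as $g_e$ stays in such a set $K$.

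By \eqref{eq:W}, $W$ is nonincreasing, so $g_e$ stays in the compact set $K_{W(0)}$. For (b), take $K=K_c$ and $T=0$. For (a), take as $K$ a compact neighborhood of the limit set of $g_e$ that misses $\cO$. It contains $g_e(t)$ for all large $t$. Conversely, a limit point in $\cO$ prevents convergence to $e$. Finally, the closure of $\cU$ misses $\cO$, because $\phi\ge y_0V$ there.
\end{proof}

\section{Control of Constrained Systems}\label{sec:nh}

With constraints, the only new term is $\langle\mu;\delta\rangle$. Its size relative to $V$ is measured by
\[
\beta\triangleq\sup_{g\in\cU\setminus\{e\}}\frac{|\mu(g)|\,\|\id-\Ad_{g^{-1}}\|}{V(g)} .
\]
Both factors in the numerator vanish at $e$, so near $e$ their product is $O(\dist(g,e)^2)=O(V)$. Away from $e$ the quotient is continuous. Thus $\beta<\infty$ whenever $\cU$ is relatively compact, which can always be arranged by shrinking $\cU$.

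\begin{thm}[Constrained tracking]\label{thm:nh}
Under Assumptions~\ref{as:act}--\ref{as:bd}, let $(\xi_u,V)$ be a kinematic controller with $\beta<\infty$. Apply \eqref{eq:nu2}, \eqref{eq:law} with $k_s>0$ and
\[
\alpha\triangleq\lambda y_0-\beta\bar\xi_d>0 .
\]
\begin{enumerate}
\item[(a)] A solution tracks exponentially if $g_e(t)\in\cU$ for all large $t$. Otherwise $g_e(t)\not\to e$. In particular, every solution tracks exponentially if $\cU=G$.
\item[(b)] If $K_c\subseteq\operatorname{int}\cU$, then every solution with $W(0)\le c$ tracks exponentially and satisfies \eqref{eq:decay} with $T=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Whenever $g_e\in\cU$, we have $D\ge(\lambda y_0-\beta\bar\xi_d)V(g_e)=\alpha V(g_e)$. Lemma~\ref{lem} gives (a), the converse holding because $\cU$ is a neighborhood of $e$. In (b), $W$ does not increase while $g_e\in\operatorname{int}\cU$. At a first exit time from $\operatorname{int}\cU$ we would therefore have $g_e\in K_c\subseteq\operatorname{int}\cU$, which is impossible. So Lemma~\ref{lem} applies with $T=0$.
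\end{proof}

\begin{rem}[Comparison of hypotheses]
ET use the inequalities $b_1|\mu|^2\le V$ and $\gamma_G\|\id-\Ad_{g^{-1}}\|^2\le V$ on $\cU$, the second being their Assumption~4.1. In their proof they choose $\lambda>\bar\xi_d/(y_0\sqrt{b_1\gamma_G})$. With norms taken in the same inner product, these inequalities give $\beta\le(b_1\gamma_G)^{-1/2}$, so their choice satisfies $\alpha>0$.

Their exponential estimates apply the inequalities on $\cU$ at all times, and so presuppose that $g_e$ stays there. Under that reading, Theorems~\ref{thm:free}(a) and~\ref{thm:nh}(a) give their exponential conclusions for all initial velocities. Regulation is the case $g_d\equiv e$. There $\delta=0$, and the proof of Theorem~\ref{thm:free} applies with or without constraints.
\end{rem}

\section{Region of Attraction}\label{sec:roa}

\subsection{Fixed gains}

Let $M$ be a flat torus of dimension $m\ge n$, and consider the reduced Lagrangian
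\[
\tfrac12I(\xi+A\dot r,\xi+A\dot r)+\tfrac12|\dot r|^2,
\]
with $I$ and $A$ constant, $A$ onto $\fg$, and $\tau_G=0$. A rigid body with reaction wheels is of this type. Under the unconstrained controller all motions exist on $[0,\infty)$ (Appendix~\ref{app}), and \eqref{eq:loop} is an autonomous system on $G\times\R^m$. Every error state is realized by some initial state, on taking $\dot r(0)=\varsigma(0)-w(0)$. The next result adapts the analysis of dissipative systems by \citet{Kod}.

\begin{prop}[Exceptional initial states]\label{prop:sharp}
For this system, suppose as in ET that $\cO$ is finite and is the set of critical points of $V$ other than $e$. For any $\lambda,k_s>0$, the error states that do not converge to $(e,0)$ form a union $\bigcup_{o\in\cO}S_o$. Each $S_o$ is an immersed submanifold whose codimension is the Morse index of $V$ at $o$, and each meets $(G\setminus\cO)\times\R^m$.
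\end{prop}

\begin{proof}
The function $W$ is proper and nonincreasing, and $\dot W$ vanishes only on the finite set of equilibria $(\cO\cup\{e\})\times\{0\}$. Each limit set is connected and, by LaSalle's principle, lies in $\{\dot W=0\}$. So each solution converges to one of these equilibria. Let $S_o$ be the set of states that converge to $(o,0)$.

Write $g_e=o\exp x$ and use orthonormal bases. Let $H$ be the Hessian of $V$ at $o$, let $j$ be its index, and let $B$ be the derivative of $\xi_u$ there. The linearization is
\[
\dot x=-\lambda Bx-As,\qquad \dot s=-k_ss+A^THx .
\]
Since $\phi\ge0$, its quadratic part $x^THBx$ is nonnegative. Hence $q=\frac12(x^THx+|s|^2)$ satisfies $\dot q\le-k_s|s|^2$ along the linear flow. On a constant or periodic solution this forces $s\equiv0$, then $A^THx\equiv0$, and then $x\equiv0$. The equilibrium is therefore hyperbolic.

Because $q$ is nonincreasing, it is nonnegative on the stable subspace and nonpositive on the unstable one. The dimensions of these subspaces are thus at most $n+m-j$ and $j$. They sum to $n+m$, so both bounds are attained. By the stable manifold theorem, the points converging to a hyperbolic equilibrium form an immersed submanifold with the dimension of its stable subspace \citep[Chapter~2]{PdM}. Hence $\dim S_o=n+m-j\ge m$.

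If $S_o$ lay in $\cO\times\R^m$, its solutions would have $g_e\equiv o$ and hence $A\varsigma\equiv0$. Then $S_o\subseteq\{o\}\times\ker A$, which has dimension $m-n<m$, a contradiction.
\end{proof}

Thus the asymptotic assertion in Theorem~3 of ET fails, for all gains, for every such kinematic controller with $\cO\ne\emptyset$. On the other hand, for this class of systems and bounded $\xi_d$, almost every initial error state gives exponential tracking if and only if $e$ is the only local minimum of $V$. We make no almost-everywhere claim at fixed gains when $A$ or $\mathbb M$ depends on the shape.

\subsection{Large reaching gain}

We return to the general model. Setting $\varsigma=0$ in the first equation of \eqref{eq:loop} gives the sliding motion
\begin{equation}\label{eq:slide}
z^{-1}\dot z=\delta(t,z)-\lambda\xi_u(z).
\end{equation}
Let $\cB$ be the set of initial values $z(0)$ for which $z(t)\to e$. It contains each set $K_c$ allowed in part (b) of the relevant theorem, since $\dot V\le-\alpha V$ there. Without constraints, $\cB$ is the whole basin of attraction of the kinematic controller. The use of high gain to enlarge a region of attraction is classical \citep{TP}, and here it follows directly from \eqref{eq:W}.

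\begin{prop}[Arbitrary initial velocity]\label{prop:gain}
In the setting of Theorem~\ref{thm:free} or~\ref{thm:nh}, fix $\lambda$, the reference, and any initial state with $g_e(0)\in\cB$. There is $k_0$ such that, for every $k_s\ge k_0$, a solution starting from this state tracks exponentially.
\end{prop}

\begin{proof}
Choose $c>0$ with $K_c\subseteq\operatorname{int}\cU$. Let $z$ solve \eqref{eq:slide} from $g_e(0)$, and choose $T$ such that $V(z)<c/2$ on $[T,T+1]$. Let $N$ be a compact neighborhood of $z([0,T+1])$.

The value $W(0)$ does not depend on $k_s$, and $D$ is bounded while $g_e\in N$. As long as $t\le T+1$ and $g_e$ has not left $N$, integrating \eqref{eq:W} gives
\[
\int_0^t|\varsigma|^2\le C/k_s,
\]
with $C$ independent of $k_s$. The term $A\varsigma$, by which \eqref{eq:loop} differs from \eqref{eq:slide}, therefore has $L^1$ norm $O(k_s^{-1/2})$. Gr\"onwall's inequality on $N$ gives $\dist(g_e,z)=O(k_s^{-1/2})$ uniformly on that interval. For large $k_s$, then, $g_e$ does not leave $N$ before time $T+1$.

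At some $t_1\in[T,T+1]$ we have $|\varsigma(t_1)|^2\le C/k_s$, so $W(t_1)\le c$ for large $k_s$. Now apply part (b) of the relevant theorem from time $t_1$.
\end{proof}

\section{Application Examples}\label{sec:ex}

\subsection{Rotation about a fixed axis}\label{sec:circle}

Take $G=M=\mathbb S^1$, $A=\mathbb M=1$, $V=1-\cos\theta$, $\xi_u=\sin\theta$ and $g_d(0)=e$. Then $\cO=\{\pi\}$ and $\phi=(1+\cos\theta)V$, so any arc $|\theta|<\pi-\epsilon$ may serve as $\cU$. The group is abelian, so both controllers give the error dynamics
\[
\dot\theta=-\lambda\sin\theta-\varsigma,\qquad \dot\varsigma=-k_s\varsigma+\sin\theta .
\]
By Proposition~\ref{prop:sharp}, some solution with $\theta(0)\ne\pi$ converges to $(\pi,0)$. For small $\epsilon$ it starts with $\theta(0)\in\cU$. Assumption~4.1 of ET holds here with any $\gamma_G$, so their gain condition is no restriction. The exponential assertions of their Theorems~3 and~5 therefore also need a restriction on the initial velocity.

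\subsection{Spacecraft with reaction wheels}

Here $G=SO(3)$, $M=\mathbb T^3$, $\tau_G=0$, and $A$ is constant and invertible. Let $\xi_d$ be bounded. ET take $\xi_u=\log R$ and the error function of \citet{Lee},
\[
V=2-\sqrt{1+\operatorname{tr}R}=2-2\cos(\vartheta/2),
\]
where $\vartheta\in[0,\pi]$ is the rotation angle. These data are smooth only off $\cO=\{\vartheta=\pi\}=\{V=2\}$. Theorem~\ref{thm:free}(b) and Proposition~\ref{prop:gain} still apply, since their proofs can be run within compact subsets of $G\setminus\cO$.

For $0<\vartheta<\pi$ we have
\[
\phi=\vartheta\sin(\vartheta/2),\qquad \phi/V=(\vartheta/2)\cot(\vartheta/4)\ge\pi/2 .
\]
Hence $W(0)<2$ implies $W(t)\le W(0)\exp(-\min\{\pi\lambda/2,2k_s\}t)$. The sliding motion is $\dot\vartheta=-\lambda\vartheta$, so $\cB=SO(3)\setminus\cO$. Every initial state with attitude error less than $\pi$ thus gives exponential tracking once $k_s$ is large enough, depending on that state.

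\subsection{Unicycle mobile robot}

The hypotheses of the constrained theorem, here and in ET, are more restrictive than they appear. Since $V$ is Morse, $\mu$ maps each neighborhood of $e$ onto a neighborhood of $0\in\fg^*$. If $\fh\ne\fg$, there are therefore points $g\ne e$ arbitrarily close to $e$ at which $\mu(g)$ annihilates $\fh$. At those points $\phi(g)=0$, contrary to Definition~\ref{def:kin}(ii).

A kinematic controller thus exists only if $\fh=\fg$, which is a form of the obstruction of \citet{Bro}. For the unicycle, $\dim\fh=2$ and $\dim\fg=3$, and the function that ET use in place of $V$ is discontinuous at $e$. That example is covered neither by their Theorem~5 nor by Theorem~\ref{thm:nh}.

\section{Conclusions}\label{sec:concl}

Under the stated assumptions, both tracking theorems follow from the balance \eqref{eq:W} and a comparison of $D$ with $V$. The asymptotic statement needs no proof of its own, because every solution whose pose error tends to the identity tracks exponentially. Arbitrary initial velocities are admissible at fixed gains when $\cO=\emptyset$ in the unconstrained case, and when $\cU=G$ under the gain condition in the constrained case. In general they are not, but each one is handled by a large enough reaching gain if the initial pose error lies in $\cB$.

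\appendix
\section{The standing assumptions}\label{app}

Existence on $[0,\infty)$ is automatic for an unconstrained system with $M$ compact and $\tau_G=0$. Indeed, \eqref{eq:W} holds on any interval of existence. On a bounded interval it confines $g_e$, hence $g$, to a compact set, and it bounds $\varsigma$. Conservation of the spatial momentum then bounds $p$. The state $(g,r,p,\varsigma)$ stays in a compact set, so the motion can be continued.

In general, neither existence nor either bound in Assumption~\ref{as:bd} can be dropped. The following examples are unconstrained, with $\tau_G=0$ and $\cO=\emptyset$. In the first two, $G=M=\R$, $V=g^2/2$, $\xi_u=g$ and $g_d=0$.

\emph{Existence.} Let $\mathbb M=\mathrm dr^2$, $A=1/(1+r^2)$ and $\eta=0$. Then $g+\arctan r$ is conserved, so $g$ cannot tend to $0$ if $|g(0)|>\pi$. By Theorem~\ref{thm:free}, such a closed-loop motion cannot exist for all positive times.

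\emph{The bound on $A$.} Let $\mathbb M=\exp(-4r)\,\mathrm dr^2$ and $A=\eta=\lambda=k_s=1$, so that $\|A\|=\exp(2r)$. Put $s=\exp(-2r)\varsigma$ and $\zeta=g+\mathrm is$. Then \eqref{eq:loop} reads
\[
\dot\zeta=\big(-1+\mathrm i\exp(2r)\big)\zeta,\qquad r=t-g+\text{const}.
\]
If $\zeta(0)\ne0$, then $|\zeta|=|\zeta(0)|\exp(-t)$ and the argument of $\zeta$ tends to infinity. Hence $\xi=-g-\exp(2r)s$ is unbounded.

\emph{The bound on $\xi_d$.} Let $G$ be the group of increasing affine maps of the line, for which $\exp$ is a diffeomorphism and $\Ad$ is injective. Take $\xi_u=\log$ and $V=\frac12|\log|^2$, so that $\phi=2V$. Let $A$ be constant and invertible on a flat $2$-torus. The error dynamics \eqref{eq:loop} then does not involve $\xi_d$, and all its solutions tend to $(e,0)$.

Fix a nonconstant one. It has $g_e(t_i)\ne e$ along some increasing sequence $t_i\to\infty$, since otherwise $\varsigma$ would eventually vanish too and the solution would be the equilibrium. Choose a smooth $\xi_d$ with $|(\Ad_{g_e(t_i)^{-1}}-\id)\xi_d(t_i)|=1$ for all $i$. By \eqref{eq:xi}, $|\xi(t_i)-\xi_d(t_i)|\to1$.

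\end{document}
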